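# Power-aware replica placement in tree networks with unknown server speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study replica placement in a tree when the sites must be ranked before the speeds of the servers are known. Once the speeds are revealed, the servers of some prefix of the ranking are turned on, all of them stay on, and the requests of a client may be split among its ancestors. The heuristics of Aupy, Benoit, Journault and Robert are built on such a ranking. We determine how much power the best ranking can lose on a tree with $n$ nodes, in the model with static and cubic dynamic power. With arbitrary discrete speeds, the worst-case factor is $\Theta(n^{1/3})$. If servers can alternate between speeds, it is $\Theta(\log n/\log\log n)$. If consecutive speeds differ by a factor of at most $\gamma$, it is $O(\gamma^3)$. A single ranking, computed in polynomial time, achieves all three upper bounds. Both lower bounds hold with two speeds and for randomized rankings. In contrast, the greedy ranking of the existing heuristics can lose a factor $\Omega(n)$ on every fixed processor.

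*Keywords:* replica placement; tree network; power-aware algorithm; discrete speeds; incremental algorithm; competitive ratio.

## 1. Introduction

In this paper, we ask how much one needs to know about the servers in order to decide where they go. The setting is replica placement in a tree. Clients sit at the leaves and issue requests at known rates. Some internal nodes receive a server, and the requests of a client are shared among the servers on its path to the root. Each server runs at one of a few speeds, and its power is a static term plus the cube of its speed.

Aupy, Benoit, Journault and Robert [1] proved that minimizing the total power is NP-complete, and they designed heuristics in two steps. The first step adds servers one at a time, guided by a relaxation with continuous speeds. The second step assigns requests and actual speeds. The first step therefore produces an *order* of the nodes that depends neither on the available speeds nor on the static power. This is a useful property, because sites usually outlive the processors installed in them, and one order can serve several generations of hardware.

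What does this property cost? We compare the best prefix of an order with the optimal placement, for a processor chosen after the order. As in the placement step of [1], all servers of the prefix are turned on. Without this rule, one could select every node for free. To our knowledge, the question has not been studied before.

Our main contribution is a tight answer: **with discrete speeds, the best order loses a factor $\Theta(n^{1/3})$ in the worst case.** The upper bound comes from a structural result. For every $k$, there is a set of $O(k^{3/2})$ nodes on which every solution with $k$ servers can be imitated, using only the speeds of that solution and $O(\sqrt k)$ times its dynamic power. To prove it, we reduce to two speeds and sample the trade-off between them at $O(\sqrt k)$ points. A solution that falls between two samples can then be recovered by accelerating few servers.

We also identify the causes of the loss. If a server may alternate between two speeds, the tight factor drops to $\Theta(\log n/\log\log n)$. If the ratio between consecutive speeds is bounded, as for the XScale speeds simulated in [1], the factor is constant. Finally, we show that the greedy order of [1] has worst-case ratio $\Theta(n)$ on every fixed processor. The competitive ratio of the heuristics was left open in [1]. It cannot be sublinear as long as the placed servers stay on, whatever the second step does.

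We discuss earlier work in Section 2 and set up the model in Section 3. Section 4 contains the lower bounds, Section 5 constructs the orders, and Section 6 concludes.

## 2. Related work

When requests can be split, the number of identical servers in a tree can be minimized in polynomial time [2]. Power minimization was studied in [3] when clients use their closest server, and in [1] when requests can be split. The approximation guarantee in [1, Theorem 6] assumes that the servers are already placed, so it says nothing about the order. The model in which a processor alternates between speeds is called Vdd-hopping. It is compared with the discrete model in [4], for task graphs.

Orders whose prefixes are all good have been studied for median and facility location problems [5, 6]. There the objective is known, and only the number of facilities is not. We borrow from this literature the idea of concatenating solutions of geometrically increasing size.

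Another line of work seeks one solution that is good for many objectives [7, 8, 9, 10]. For instance, $O(k\log n)$ facilities approximate the best $k$ facilities within a constant factor, for all symmetric monotone norms of the client distances at once [9]. Our result on hopping is close to this work in spirit, although it concerns server loads. With discrete speeds, power is a step function of the load, and approximating all norms of the loads is not sufficient. In speed-robust scheduling [11], jobs are grouped before the machine speeds are revealed, and a factor below 2 is always achievable. The polynomial factor found here is quite different.

Two of our tools are classical. For a fixed placement, one assignment is best for all convex costs; it is the lexicographically optimal base of Fujishige [12]. Sampling a trade-off curve by minimizing weighted sums is standard in multi-objective optimization, see for instance [13].

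## 3. Framework

We describe in turn the network, the two power models, and the quality of an order. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $n$ | Number of internal nodes |
| $r_v$ | Requests of the clients attached directly to node $v$ |
| $D$ | Total number of requests |
| $s_1<\dots<s_K$ | Speeds |
| $\mathcal P_{\rm idle}$ | Least power of a server, $\mathcal P_{\rm static}+s_1^3$ |
| $\mathcal P(R)$ | Least power when exactly the servers of $R$ are on |
| $\mathcal P_{\rm opt}$, $k^*$ | Power and number of servers of an optimal placement |

*Table 1: Notation.*

### 3.1. Replica placement

The word *node* always means internal node. The $r_v$ are nonnegative rationals with sum $D>0$. For a vector $x$ and a set of nodes $U$, we write $x(U)=\sum_{v\in U}x_v$. We also write $z_+=\max(z,0)$.

A vector of capacities $x\ge0$ is *feasible* if all requests can be assigned to ancestors of their clients so that each node $v$ has load at most $x_v$. A *top set* is a set of nodes that contains the parent of each of its members other than the root. The nodes that can serve a given set of clients form a top set. Hence, by the max-flow min-cut theorem,

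$$x \text{ is feasible}\iff x(U)\ge r(U)\ \text{ for every top set } U. \tag{1}$$

If a node has a larger capacity than its parent, exchanging the two capacities preserves (1). We can therefore *sort* any feasible vector so that capacities never increase from parent to child.

### 3.2. Power consumption models

A *processor* is given by rational speeds $0<s_1<\dots<s_K$ and a static power $\mathcal P_{\rm static}\ge0$. All servers use the same processor, and no load may exceed $s_K$.

In the DISCRETE model [1], a server with load $w$ consumes $\mathcal P_{\rm static}+s^3$, where $s$ is the smallest speed with $s\ge w$.

In the HOPPING model, power is interpolated linearly between consecutive speeds. By convexity of the cube, a server with load $w\le s_K$ then consumes

$$\mathcal P_{\rm idle}+\sum_{j<K}\lambda_j\,(w-s_j)_+,\qquad\text{with all }\lambda_j\ge0. \tag{2}$$

With two speeds $b<a$, the only coefficient is $\lambda=a^2+ab+b^2$.

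### 3.3. Optimization problem

For a set of nodes $R$, let $\mathcal P(R)$ be the least total power over all assignments to $R$, where every server of $R$ is on. It is infinite if no assignment exists. Let $\mathcal P_{\rm opt}=\min_R\mathcal P(R)$. We only consider processors for which $\mathcal P_{\rm opt}$ is finite.

**Definition 1.** An *order* is a permutation of the nodes, chosen from the tree and the requests alone. Its *ratio* on a processor is the minimum of $\mathcal P(R)/\mathcal P_{\rm opt}$ over its prefixes $R$.

Every server consumes at least $\mathcal P_{\rm idle}$, and an unloaded server consumes exactly that. So for $\emptyset\ne R\subseteq R'$,

$$\mathcal P(R')\le \mathcal P(R)+(|R'|-|R|)\,\mathcal P_{\rm idle}\le\frac{|R'|}{|R|}\,\mathcal P(R). \tag{3}$$

In particular, every order has ratio at most $n/k^*$.

## 4. Lower bounds

We first examine the greedy order (Section 4.1), and then arbitrary orders (Section 4.2).

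### 4.1. The greedy order

The greedy order of [1, Section 5.1] repeatedly adds the node that gives the smallest optimal value of $\sum_v w_v^3$, where $w$ is the vector of loads.

**Theorem 1.** *For every processor and every $n\ge3$, there is a tree with $n$ nodes on which the greedy order has ratio at least $\frac n3(s_1/s_K)^3$, in both models.*

*Proof.* Choose units so that $s_K=1$, and let $\varepsilon=1/(4n^3)$. The root has one request of its own and two subtrees. The first is a single node $u$ with $\varepsilon$ requests. The second is a path of $n-2$ nodes with one request at its lowest node. Three servers suffice, so $\mathcal P_{\rm opt}\le3(\mathcal P_{\rm static}+1)$.

The greedy order must start with the root. Adding a path node then gains at least 6, while adding $u$ gains less than 1. With $i\ge1$ path nodes and without $u$, the objective is $(1+\varepsilon)^3+1/i^2$. One more path node gains $1/i^2-1/(i+1)^2\ge2/n^3$, while $u$ gains $3\varepsilon+3\varepsilon^2<2/n^3$. Hence $u$ comes last.

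Without $u$, the root has load at least $1+\varepsilon>s_K$. The only feasible prefix is thus the whole tree, which consumes at least $n(\mathcal P_{\rm static}+s_1^3)\ge ns_1^3(\mathcal P_{\rm static}+1)$. □

### 4.2. Arbitrary orders

**Theorem 2.** *There are trees of height two with at most $n$ nodes on which every order has, for some processor with two speeds and $\mathcal P_{\rm static}=0$, a ratio of*

1. *$\Omega(n^{1/3})$ in the* DISCRETE *model;*
2. *$\Omega(\log n/\log\log n)$ in the* HOPPING *model.*

*The same bounds hold for the expected ratio of a random order, with a processor chosen independently of its outcome.*

*Proof.* Both parts use the following tree, with parameters specified later.

- The root has $r_0$ requests. Its children are called *hubs*, and they form $L\ge2$ groups.
- Given small numbers $\delta_i>0$, let $b_i=1-(\delta_1+\dots+\delta_i)$ for $0\le i\le L$.
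- Group $i$ has $M_i$ hubs, each with $b_i$ requests of its own.
- Each hub of group $i$ has $N/M_i$ children, called *terminals*, which share $\delta_i$ requests equally.

Each group thus has $N$ terminals. Processor $i$ has a slow speed $b_i$ and a fast speed $a_i$. The intuition is that processor $i$ needs the terminals of group $i$. Those of later groups are useless, since a slow hub already absorbs them. Those of earlier groups carry too few requests.

Consider the following *reference solution* for processor $i$. It uses the root, all hubs, and the terminals of group $i$. These terminals process their own requests, and each hub processes as much as it can, up to $b_i$. The subtree of a hub of group $j$ holds $b_{j-1}$ requests. Hence only groups $j<i$ forward requests, and the root has load $r_0+X_i$, where

$$X_i=\sum_{j<i}M_j\,(b_{j-1}-b_i).$$

Fix an order. Call $i$ *late* if the first $\lfloor LN/4\rfloor$ nodes include at most $N/2$ terminals of group $i$. More than half of the indices are late. For a late $i$, each prefix is either *long*, with more than $LN/4$ nodes, or *deficient*, missing at least half of the terminals of group $i$. We show that the ratio on processor $i$ is $\Omega(L)$ for every late $i$. For a random order, some fixed index is late with probability at least $1/2$, so the last claim follows as well.

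**Part 1.** Let $M_i=L$, $N=L^2$, $\delta_i=5^{i-L-1}/L^2$, $r_0=\lceil L^{2/3}\rceil$ and $a_i=r_0+X_i$. The tree has $1+L^2+L^3$ nodes.

Since $\sum_j\delta_j\le1/(4L^2)$, we have $b_i^3\ge4/5$, $X_i\le1/4$ and $L^2\le a_i^3\le8L^2$. The reference solution has one fast server and $2L^2$ slow ones, so $\mathcal P_{\rm opt}\le10L^2$. A long prefix consumes at least $L^3/5$.

Now take a feasible choice of speeds $x$ on a deficient prefix, with $F$ fast hubs. Let $U$ be the top set made of the root, the hubs of groups $j\le i$ that are not fast, and those of their terminals that belong to group $i$ and have no server. If $F=0$, then

$$r(U)-x(U)\ \ge\ -X_i+L\sum_{j<i}(b_j-b_i)+\frac{L\delta_i}2\ =\ \frac{L\delta_i}{2}-L\sum_{j<i}\delta_j\ \ge\ \frac{L\delta_i}4 .$$

Each fast hub removes from this estimate either one term $b_j-b_i$ or at most $\delta_i$. Both are at most $1-b_i\le5\delta_i/4$. So (1) forces $F\ge L/5$, and the prefix consumes at least $Fa_i^3\ge L^3/5$.

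The ratio is therefore at least $L/50$, and we can take $L=\Theta(n^{1/3})$.

**Part 2.** Let $M_i=L^i$, $N=L^L$, $\delta_i=\delta=N^{-2}$ and $r_0=1$. The tree has at most $(L+2)L^L$ nodes, and $b_i^3\ge2/3$. Let $\Lambda_i=N/(\delta L^{i-1})$ and $a_i=\lceil\sqrt{\Lambda_i}\,\rceil\ge4$. The coefficient $\lambda$ in (2) lies between $\Lambda_i$ and $12\Lambda_i$.

The reference solution has at most $3N$ servers. Only the root has a load above $b_i$, and it exceeds $b_i$ by

$$i\delta+X_i=\delta\sum_{j=0}^{i-1}L^j(i-j+1)\le6\delta L^{i-1}\le1 .$$

This solution is therefore valid, and $\mathcal P_{\rm opt}\le3N+72N=75N$. A long prefix consumes at least $LN/6$.

In a deficient prefix, the root and the hubs of group $i$ must together process at least $1+M_ib_i+M_i\delta/2$ requests. Their total load above $b_i$ is at least $L^i\delta/2$, which costs at least $LN/2$.

The ratio is therefore at least $L/450$, and we can take $L=\Theta(\log n/\log\log n)$. □

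## 5. Algorithms

In this section, we construct orders that match Theorem 2. We begin with the common tools (Section 5.1). We then treat discrete speeds (Section 5.2), hopping (Section 5.3) and closely spaced speeds (Section 5.4).

### 5.1. General principles

All our orders have the same form. For each power of four $k\le n$, we compute a set $R_k$ of nodes. The order lists the root, then $R_1,R_4,R_{16},\dots$ without repetitions, and then the remaining nodes.

In the analysis, $k$ is the power of four with $k^*\le k<4k^*$, and we use the shortest prefix that contains the root and $R_k$. If $k>n$, the ratio is below 4 by (3), so we always assume $k\le n$. The constructions are unaffected by a change of units, so we also assume that the $r_v$ are integers.

The first tool is the usual dynamic program for knapsack problems on trees.

**Lemma 1.** *Suppose that each node must receive one capacity from a given list, and that each choice has two integer weights in $[0,W]$. Given budgets for the two total weights, a feasible vector within both budgets can be found, if one exists, in time polynomial in $W$ and the input size.*

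*Proof.* For each subtree and each pair of total weights, store the least number of requests that the subtree forwards. A node $v$ with capacity $x_v$ forwards $(r_v+f-x_v)_+$, where $f$ is the amount forwarded by its children. This is nondecreasing in $f$, so the tables can be computed bottom-up, merging children one at a time. □

The second tool is the assignment of [1, Theorem 4]. For a set $R$ containing the root, it is computed in polynomial time and has two properties. No server has a smaller load than a server below it. A server whose subtree forwards requests has the same load as the nearest server above it. We call it the *balanced assignment*, and recall its optimality in the form that we need (see also [12]).

**Lemma 2.** *Let $y$ be the loads of the balanced assignment on $R$, and let $x$ be a feasible vector that vanishes outside $R$. Then $\sum_v(y_v-b)_+\le\sum_v(x_v-b)_+$ for all $b\ge0$. Consequently, $\max y\le\max x$ and $\sum y_v^3\le\sum x_v^3$.*

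*Proof.* Remove all subtrees rooted at a server with load at most $b$. What remains is a top set $U$, whose servers are exactly those with load above $b$. The maximal removed subtrees forward nothing. Hence

$$\sum_v(y_v-b)_+=r(U)-b\,|U\cap R|\le x(U)-b\,|U\cap R|\le\sum_v(x_v-b)_+ .$$

For the consequences, take $b=\max x$, and use $w^3=6\int_0^\infty b\,(w-b)_+\,db$. □

The third tool describes the trade-off between a fast speed and a slow speed.

**Definition 2.** A *configuration* is a pair $(H,S)$ of top sets with $\text{root}\in H\subseteq S$. It has *type* $(m,k)$ if $|H|\le m$ and $|S|\le k$. It *supports* a pair $(a,b)$, with $a\ge b\ge0$, if the vector equal to $a$ on $H$, to $b$ on $S\setminus H$ and to 0 elsewhere is feasible. A pair is *$(m,k)$-achievable* if some configuration of type $(m,k)$ supports it.

For a given configuration, let $h(U)=|U\cap H|$ and $l(U)=|U\cap(S\setminus H)|$. By (1), it supports $(a,b)$ exactly when $a\,h(U)+b\,l(U)\ge r(U)$ for all top sets $U$. We use two facts.

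- **(F1)** Let $m\ge1$ and $a\ge b\ge 0$. Suppose that a feasible vector has at most $k$ nonzero entries, none above $a$ and at most $m$ above $b$. Then $(a,b)$ is $(m,k)$-achievable. Indeed, sort the vector, let $S$ be its support, and let $H$ contain the root and the nodes with entries above $b$.
- **(F2)** If $(H_1,S_1)$ and $(H_2,S_2)$ each support a pair, their *union* $(H_1\cup H_2,S_1\cup S_2)$ supports both pairs. By linearity, it supports the whole segment between them.

For $b\in[0,D]$, the least $a$ such that a configuration $C$ supports $(a,b)$ is

$$\alpha_C(b)=\max\Big(b,\ \max_{U\ne\emptyset}\frac{r(U)-b\,l(U)}{h(U)}\Big), \tag{4}$$

where $U$ ranges over top sets. Let $\alpha_{m,k}(b)$ be the minimum of $\alpha_C(b)$ over the configurations of type $(m,k)$. Let $\tau_k\le D$ be the least $\tau$ such that $(\tau,\tau)$ is $(1,k)$-achievable. By (F1), every feasible vector with at most $k$ nonzero entries has an entry of at least $\tau_k$.

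Achievability can be tested in polynomial time, by Lemma 1 and (F1). The denominator of $\tau_k$ is at most $n$, and that of $\alpha_{m,k}(b)$ is at most $n$ times that of $b$. Binary search therefore computes these values exactly, along with configurations that attain them. The same holds for $\alpha_C(b)$.

The function $\alpha_{m,k}$ need not be convex. Still, we can minimize a weighted sum of the two speeds if we accept twice as many servers.

**Lemma 3.** *Let $t$ be an integer with $0\le t<k\le n$, and let $\sigma=t+\frac1{2n}$. One can compute in polynomial time a configuration of type $(2m,2k)$ and a pair $(\hat a,\hat b)$ that it supports, with $\hat b\le D$, such that $\hat a+\sigma\hat b\le a+\sigma b$ for every $(m,k)$-achievable pair $(a,b)$ with $b\le D$.*

*Proof.* By (4), each function $\phi_C(b)=\alpha_C(b)+\sigma b$ is convex and piecewise linear. Its slopes are $\sigma+1$ or $\sigma-l/h$, with integers $0\le l\le n$ and $1\le h\le n$. By the choice of $\sigma$, their absolute values lie in $[\frac1{2n},2n]$. Hence $\phi(b)=\alpha_{m,k}(b)+\sigma b$ is $2n$-Lipschitz. It attains its minimum $\phi^*$ on $[0,D]$ at a point $b^*$ that is an endpoint or a breakpoint of some $\phi_C$. This point has denominator at most $n^2$.

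We maintain an interval $I$ containing $b^*$, initially $[0,D]$. Evaluate $\phi$ on the grid that divides $I$ into steps of length $d=|I|/(32n^2)$. Call a grid point *good* if its value is within $2nd$ of the least grid value. The grid points that enclose $b^*$ are good, and every good point has value at most $\phi^*+4nd=\phi^*+|I|/(8n)$.

If the good points span an interval of length at most $|I|/2$, we replace $I$ by that interval.

Otherwise, take two good points at distance more than $|I|/2$. Let $C$ be the union of their optimal configurations, and let $\hat b$ be their midpoint. At both points, $\phi_C\le\phi^*+|I|/(8n)$. By convexity and the lower bound on slopes, $\phi_C$ increases by at least $\frac{|I|}4\cdot\frac1{2n}$ from $\hat b$ to one of them. So $\phi_C(\hat b)\le\phi^*$, and we return $C$ and $(\alpha_C(\hat b),\hat b)$.

If we have not returned, then $|I|\le1$ after $\lceil\log_2 D\rceil$ rounds. We then find a minimizer of $\phi$ by trying all fractions in $I$ with denominator at most $n^2$. □

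**Lemma 4.** *Let $k\le n$, and let $0=t_0<t_1<\dots<t_{q-1}<k\le t_q$ be integers. One can compute in polynomial time configurations $C_0,\dots,C_q$ of type $(2m,2k)$, where $C_i$ supports a pair $(a_i,b_i)$ with $b_i\le D$, such that:*

1. *$C_0$ has type $(1,k)$, and $a_0=b_0=\tau_k$;*
2. *for every $(m,k)$-achievable pair $(a,b)$ with $b<\tau_k$, there is an $i<q$ with $b_{i+1}\le b<b_i$ and*

$$a_i\le a-t_i\,(b_i-b),\qquad a_{i+1}\le a+(t_{i+1}+1)(b-b_{i+1}). \tag{5}$$

*Proof.* Let $C_0$ attain $\tau_k$. For $0<i<q$, apply Lemma 3 with $t=t_i$. Let $b_q=0$, and let $C_q$ attain $a_q=\alpha_{m,k}(0)$.

Since $b_q\le b<b_0$, there is an $i$ with $b_{i+1}\le b<b_i$. For indices other than $0$ and $q$, the inequalities follow from Lemma 3, because $t\le\sigma\le t+1$. For index 0, we have $a_0=\tau_k\le a$. For index $q$, the root can take over the work of all slow servers, so $(a+kb,0)$ is $(m,k)$-achievable and $a_q\le a+t_qb$. □

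### 5.2. Discrete speeds

The next lemma is the core of the argument. A configuration that supports two samples may fail to support a pair between them. We repair it by raising a few slow servers to the slow speed of one sample. The number of raised servers is controlled by the gap between two slopes, however large the violation is.

**Lemma 5.** *Let $(H,S)$ support $(a',b')$ and $(a'',b'')$. Let $a\ge b$, $b''\le b\le b'$ and $0\le\sigma'<\sigma''$ satisfy*

$$a'\le a-\sigma'(b'-b),\qquad a''\le a+\sigma''(b-b'').$$

*Then there is a set $Z\subseteq S\setminus H$ with*

$$|Z|\le|H|+(\sigma''-\sigma')\min\big(|H|,\ |S|/\sigma''\big)$$

*such that the vector equal to $a$ on $H$, to $b'$ on $Z$, to $b$ on the rest of $S$ and to 0 elsewhere is feasible.*

*Proof.* For any set of nodes $U$, define the slack $\Delta(U)=a\,h(U)+b\,l(U)-r(U)$. It is additive over disjoint sets. Comparing with the two supported pairs gives, for every top set $U$,

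$$\Delta(U)\ge(b'-b)\big(\sigma'h(U)-l(U)\big), \tag{6}$$

$$\Delta(U)\ge(b-b'')\big(l(U)-\sigma''h(U)\big). \tag{7}$$

**Choice of $Z$.** Let $U_0$ be a top set of least slack. If $\Delta(U_0)\ge0$, take $Z=\emptyset$. Otherwise, (7) gives $l(U_0)<\sigma''|H|$.

The *anchor* of a node is its lowest ancestor in $H$, possibly the node itself. For $v\in H\cap U_0$, let $n_v$ be the number of nodes of $U_0\cap(S\setminus H)$ with anchor $v$. Put all but $\lfloor n_v\sigma'/\sigma''\rfloor$ of them into $Z$, chosen arbitrarily. Then $|Z|\le|H|+(1-\sigma'/\sigma'')\,l(U_0)$. Since $l(U_0)\le\min(\sigma''|H|,|S|)$, this gives the size bound.

**Feasibility.** Suppose that some top set $U$ violates (1) for the new vector:

$$\Delta(U)+(b'-b)\,|U\cap Z|<0. \tag{8}$$

Unions and intersections of top sets are top sets, and $\Delta(U\cap U_0)=\Delta(U)+\Delta(U_0)-\Delta(U\cup U_0)\le\Delta(U)$. Since $Z\subseteq U_0$, the set $U\cap U_0$ also satisfies (8). We may thus assume $U\subseteq U_0$.

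Let $U^+$ be the set of nodes of $U_0$ whose anchor is in $U$. It is a top set containing $U$. The set $W=U^+\setminus U$ has no node of $H$. A child in $U_0$ of a node of $W$ lies outside both $H$ and $U$ and has the same anchor as its parent, so it belongs to $W$. Hence $U_0\setminus W$ is a top set, and the choice of $U_0$ implies $\Delta(W)\le0$.

It follows that $\Delta(U^+)\le\Delta(U)<0$. Since $h(U^+)=h(U)$, inequality (7) applied to $U^+$ yields

$$\sum_{v\in U\cap H}n_v=l(U^+)<\sigma''h(U).$$

Every node of $U$ has its anchor in $U\cap H$. Therefore

$$l(U)-|U\cap Z|\le\sum_{v\in U\cap H}\big\lfloor n_v\sigma'/\sigma''\big\rfloor\le\sigma'h(U).$$

By (6), the left side of (8) is then nonnegative, a contradiction. □

We can now prove the structural result announced in Section 1.

**Proposition 1.** *For every power of four $k\le n$, one can compute in polynomial time a set $R_k$ of $O(k^{3/2})$ nodes with the following property. For every feasible vector $x$ with at most $k$ nonzero entries, there is a feasible vector $x'$ that vanishes outside $R_k$, whose nonzero entries all occur in $x$, and such that*

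$$\sum_v (x'_v)^3\le95\sqrt k\,\sum_v x_v^3 .$$

*Proof.* **Construction.** Let $\rho=\sqrt k$. For each $m\in\{1,2,4,\dots,\rho\}$, we compute two families of configurations.

- The first is given by Lemma 4, with $t_0=0$ and $t_{i+1}=t_i+\rho+\lceil mt_i/\rho\rceil$, stopping at the first $t_q\ge k$.
- The second contains, for each $\theta\in\{D,D/2,D/4,\dots,D/k\}$, a configuration that attains $\alpha_{3m,3k}(\theta)$.

Let $R_k$ be the set of all nodes used by these configurations.

We have $t_{i+1}+k/m\ge(1+m/\rho)(t_i+k/m)$, and $\log_2(1+z)\ge z$ for $z\in[0,1]$. Hence $q\le\lceil(\rho/m)\log_2(m+1)\rceil$. The sum of $\log_2(m+1)/m$ over powers of two converges. There are thus $O(\rho+\log^2(2k))=O(\rho)$ configurations in total, each with at most $3k$ nodes, and $|R_k|=O(k^{3/2})$.

**Reduction to two speeds.** Let $Q=\sum x_v^3$. Let $\theta$ be the smallest number of the form $2^pD$, $p\in\mathbb Z$, with $\rho\theta^3\ge Q$. Then

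$$k\theta^3<8\rho Q. \tag{9}$$

Since $\sum x_v\ge D$, convexity gives $Q\ge D^3/k^2$, and so $\theta\ge D/k$.

Call an entry of $x$ *fast* if it exceeds $\theta$. The number $f$ of fast entries is less than $\rho$. Let $b$ be the largest entry that is not fast, or 0 if there is none. If $b\ge\tau_k$, we give capacity $b$ to all nodes of $C_0$, and (9) concludes.

Assume now that $b<\tau_k$, so that $f\ge1$. Let $a$ be the largest fast entry and $s$ the smallest one. Then

$$a^3\le Q,\qquad fs^3\le Q,\qquad b\le\theta<s. \tag{10}$$

Let $m\le\rho$ be the power of two with $f\le m<2f$. By (F1), the pair $(a,b)$ is $(m,k)$-achievable.

**Choice of two samples.** Take the index $i$ given by Lemma 4 for this $m$. Set $\sigma'=t_i$, $\sigma''=t_{i+1}+1$ and $(a'',b'')=(a_{i+1},b_{i+1})$. We need the other sample to have a slow speed of at most $\theta$.

If $b_i\le\theta$, take $(a',b')=(a_i,b_i)$. Otherwise $b\le\theta<b_i\le D$, so $\theta$ is one of the values of the second family. Consider the point with second coordinate $\theta$ on the segment from $(a,b)$ to $(a_i,b_i)$. It is $(3m,3k)$-achievable by (F2), and its first coordinate is at most $a-\sigma'(\theta-b)$ by (5). We then take $(a',b')=(\alpha_{3m,3k}(\theta),\theta)$.

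In both cases, $b\le b'\le\theta$ and the inequalities of Lemma 5 hold. The union $(H,S)$ of the configurations of the two samples has type $(5m,5k)$, and $S\subseteq R_k$.

**Power.** We have $\sigma''-\sigma'\le\rho+2+mt_i/\rho\le3\rho+m\sigma''/\rho$. Lemma 5 therefore provides a set $Z$ with

$$|Z|\le5m+3\rho\cdot5m+\frac m\rho\cdot5k\le25\rho m\le50\rho f .$$

Let $x'$ be equal to $a$ on $H$, to $s$ on $Z$, to $b$ on the rest of $S$ and to 0 elsewhere. It is feasible because $s>\theta\ge b'$. By (9) and (10),

$$\sum_v (x'_v)^3\le5ma^3+50\rho fs^3+5k\theta^3\le(5+50+40)\,\rho Q. \qquad □$$

**Theorem 3.** *One can compute in polynomial time an order whose ratio in the* DISCRETE *model is $O\big(\min(\sqrt{k^*},\,n/k^*)\big)$, and hence $O(n^{1/3})$, for every processor.*

*Proof.* Use the sets of Proposition 1. The prefix associated with $R_k$ has $O(k^{3/2})$ nodes. Apply the proposition to the vector $x$ of speeds of an optimal solution. Run each node of the prefix at speed $x'_v$, or at $s_1$ if $x'_v=0$. The power is at most

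$$O(k^{3/2})\,\mathcal P_{\rm idle}+95\sqrt k\,\sum_v x_v^3 .$$

Both $k^*\mathcal P_{\rm idle}$ and $\sum x_v^3$ are at most $\mathcal P_{\rm opt}$, and $k<4k^*$. The ratio is thus $O(\sqrt{k^*})$. It is also at most $n/k^*$ by (3), and $\min(\sqrt{k^*},n/k^*)\le n^{1/3}$. □

### 5.3. Hopping between speeds

With hopping, it is enough to approximate the total load above each speed. Much sparser samples then suffice.

**Theorem 4.** *One can compute in polynomial time an order whose ratio in the* HOPPING *model is $O(\log n/\log\log n)$ for every processor.*

*Proof.* Let $L$ be the least integer with $L\ge2$ and $L^L\ge k$, so that $L=O(\log n/\log\log n)$. Apply Lemma 4 with $m=1$, $t_0=0$ and $t_i=L^i$ for $i\ge1$. Then $q\le L$. Let $R_k$ be the set of nodes of $C_0,\dots,C_q$. The associated prefix has $O(Lk)$ nodes.

Let $y$ be the balanced assignment on this prefix, and let $w$ be the loads of an optimal solution. Lemma 2, applied with $C_0$, gives $\max y\le\tau_k\le s_K$, so $y$ is valid. We claim that for every $b\ge0$,

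$$\sum_v(y_v-b)_+\le4(L+3)\,g,\qquad\text{where } g=\sum_v(w_v-b)_+ . \tag{11}$$

This is clear if $b\ge\tau_k$, so let $b<\tau_k$. Sort $w$ and move all load above $b$ to the root. This shows that $(b+g,b)$ is $(1,k)$-achievable. Take the index $i$ given by Lemma 4, and let $\mu'=t_i+1$ and $\mu''=t_{i+1}+2$. Then $\mu''/\mu'\le L+2$, and (5) becomes

$$0\le a_i-b_i\le g-\mu'(b_i-b),\qquad a_{i+1}-b_{i+1}\le g+\mu''(b-b_{i+1}).$$

In particular, $b_i-b\le g/\mu'$. Both samples satisfy the linear inequality $A-B\le g+\mu''(b_i-B)$ in the pair $(A,B)$. So does the point $(\tilde a,b)$ of the segment between them, which gives $\tilde a-b\le(L+3)g$. By (F2), the union of $C_i$ and $C_{i+1}$ supports $(\tilde a,b)$ with at most four fast nodes. Lemma 2 now gives (11).

Apply (11) with $b=s_j$ for each $j<K$, and sum with the coefficients of (2). The power is at most $O(Lk)\,\mathcal P_{\rm idle}+4(L+3)\,\mathcal P_{\rm opt}=O(L)\,\mathcal P_{\rm opt}$. □

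### 5.4. Closely spaced speeds

Let $\gamma=\max_j s_{j+1}/s_j$, with $\gamma=1$ if there is only one speed.

**Theorem 5.** *One can compute in polynomial time an order whose ratio is at most $11+2\gamma^3$ for every processor, in both models.*

*Proof.* Let $\delta=D/(4k)$. Using Lemma 1, compute a feasible vector $x$ that minimizes $\sum x_v^3$ among those with at most $k$ nonzero entries, all in $\{\delta,2\delta,\dots,4k\delta\}$. Let $R_k$ consist of the support of $x$ and the nodes of a configuration that attains $\tau_k$. The associated prefix has at most $8k/3<11k^*$ nodes.

Let $w$ be the loads of an optimal solution. Rounding them up to multiples of $\delta$ gives a candidate for $x$. Since $\|w\|_3\ge D/k^{2/3}$,

$$\|x\|_3\le\|w\|_3+k^{1/3}\delta\le\tfrac54\|w\|_3 .$$

By Lemma 2, the balanced assignment $y$ on the prefix satisfies $\max y\le\tau_k\le s_K$ and $\sum y_v^3\le2\sum w_v^3$.

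In both models, a server with load $z\le s_K$ consumes at least $z^3$ and at most $\mathcal P_{\rm idle}+\gamma^3z^3$. The power of $y$ is thus at most $11k^*\mathcal P_{\rm idle}+2\gamma^3\sum w_v^3\le(11+2\gamma^3)\,\mathcal P_{\rm opt}$. □

In the DISCRETE model, this solution is the balanced assignment with speeds rounded up, which is exactly the second step of the GREEDY heuristic of [1]. Replacing its order thus brings its worst-case ratio from $\Theta(n)$ down to a constant, on every fixed processor.

**Corollary 1.** *A single order, computable in polynomial time, achieves the bounds of Theorems 3, 4 and 5 up to a factor 3. Once the processor is known, a prefix and an assignment within a factor $1+\varepsilon$ of its best prefix can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take nodes from the three orders in turn, skipping repetitions. A prefix of length $\ell$ of any of them is contained in a prefix of length at most $3\ell$ of the new order, and (3) applies.

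For the second claim, try each prefix $R$. In the HOPPING model, the balanced assignment is optimal, by (2) and Lemma 2. In the DISCRETE model, try each speed as the largest one used, and let $p$ be the power of a server at that speed. Allow each node of $R$ the speeds $s$ up to that one, with weight $\lceil n(\mathcal P_{\rm static}+s^3)/(\varepsilon p)\rceil$, and minimize the total weight with Lemma 1. For the correct guess, the rounding error is at most $\varepsilon p\le\varepsilon\,\mathcal P(R)$. □

## 6. Conclusion

We have determined the cost of ranking replica sites before the processor is known, when the selected servers stay on. In the worst case, it is $\Theta(n^{1/3})$ with discrete speeds and $\Theta(\log n/\log\log n)$ with hopping, and it is constant when consecutive speeds have a bounded ratio. One polynomial-time order attains all three bounds, whereas the greedy order can lose a linear factor in each case.

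Two questions remain open. The trees of Theorem 2(1) have $\gamma=\Theta(L^{2/3})$, so the worst-case dependence on $\gamma$ alone lies between $\gamma^{3/2}$ and $\gamma^3$ in the DISCRETE model, and we do not know the exponent. These trees also use request rates with $\Theta(n^{1/3})$ bits. It would be interesting to know whether the loss remains polynomial when the rates are integers bounded by a polynomial in $n$.
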